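# Tight bounds on the rounds of black-box MAP calls needed for next-best explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $K$ best explanations for a belief network with $n$ unobserved binary nodes can be found by calling a *maximum a posteriori* (MAP) solver on modified evidence sets. The classical procedure finds them one after another, in $K$ rounds of calls. In this paper, we determine how many rounds are needed when the solver is an exact black box that breaks ties by a fixed rule and accepts $Q$ calls per round. For every fixed $\varepsilon>0$, if $Q\ge (nK)^{1+\varepsilon}$ and $(\log n)^3\le K\le 2^{n^{1/3}}$, the answer is
$$\Theta\left(\left\lceil \frac{\log n\,\log K}{\log Q}\right\rceil\right).$$
In this range, a polynomial number of calls gives $\Theta(\log\min(n,K))$ rounds. The lower bound applies to randomized algorithms, and the upper bound holds for all $K\ge2$. We also give an explicit deterministic algorithm that uses $\lceil\log n\rceil\lceil\log K\rceil$ rounds of at most $2nK$ calls.

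*Keywords:* Bayesian belief networks; Next-best explanation; Dynamic abduction; Parallel algorithms; Query complexity

## 1. Introduction

Abdelbar and Hedetniemi [1] studied two companions of MAP explanation. In next-best explanation, the first $K$ explanations are given and the next one is sought. In dynamic abduction, the evidence is modified and the new best explanation is sought. They showed that both problems are NP-hard to approximate, even with the earlier answers in hand. The first problem reduces to repeated instances of the second, and its formulation suggests that explanations have to be discovered in order of rank. We ask whether this is so. Given a solver that handles modified evidence, how many times must we wait for its answers before we know the $K$ best explanations?

The standard reduction is due to Murty [11] and Lawler [10]; see [4] for a survey. On $n$ binary nodes it makes $K$ rounds of at most $n$ calls. Fixing one node at a time and keeping the $K$ best partial assignments takes $n$ rounds instead. Golenberg, Kimelfeld and Sagiv [6] obtained practical speedups by parallelizing the Lawler–Murty procedure. Eppstein and Kurz [5] gave parallel algorithms for a fixed number of solutions on graphs of bounded treewidth. The closest algorithmic idea we know comes from sparse polynomial interpolation, where Grigoriev, Karpinski and Singer [7] recover monomials by repeatedly merging blocks of variables. Carried over to our problem, it gives $\lceil\log n\rceil$ rounds of $O(nK^2)$ calls. Prabhu and Woodruff [12] studied the rounds needed to recover a hidden subset of the hypercube with a different oracle, which answers nearest-point queries. We know of no earlier tight bound on rounds for the Lawler–Murty oracle.

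Here we show that, with $Q\ge(nK)^{1+\varepsilon}$ calls per round, $O(\lceil \log n\log K/\log Q\rceil)$ rounds suffice. We also show that this is optimal for black-box algorithms when $(\log n)^3\le K\le2^{n^{1/3}}$. Merging alone falls short of this bound. With about $K^b$ calls one can merge $b$ blocks at a time, gaining a factor of $b$ per round, whereas our algorithm gains a factor of $2^{\Omega(b)}$. For example, with polynomially many calls and $K=\lceil\log n\rceil^3$, merging takes on the order of $\log n/\log\log n$ rounds, while the optimum is $\Theta(\log\log n)$.

## 2. Belief networks and MAP solvers

A belief network is a directed acyclic graph of random variables, with a conditional distribution for each node given its parents. The joint distribution is the product of these distributions. Fix a network and an evidence set $\mathcal E$, and suppose the unobserved nodes are binary and numbered $[n]=\{1,\dots,n\}$. An *explanation* is a vector $x\in\{0,1\}^n$. Explanations are ranked by decreasing $P(x,\mathcal E)$, with ties broken lexicographically.

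Let $K\ge2$. Throughout, $S$ denotes the set of the $K$ best explanations, or of all explanations if there are fewer than $K$. Logarithms are to base 2.

A *cube* is the set of explanations that extend a given partial assignment. A *call* on a cube adds that partial assignment to $\mathcal E$ and runs the solver. The *answer* is the best member $x$ of the cube, together with $P(x,\mathcal E)$. Contradictory partial assignments, when they arise, are discarded without a call.

An algorithm knows $n$ and $K$ and learns about the network only through calls. It works in *rounds*, choosing the calls of each round from the answers of earlier rounds. Computation between rounds is not charged. Let $R(n,K,Q)$ be the least number of rounds in which a randomized algorithm, making at most $Q$ calls per round, outputs $S$ with probability at least $2/3$ for every network and evidence set.

A *pattern* on $I\subseteq[n]$ is a member of $\{0,1\}^I$. We write $x|_I$ and $S|_I$ for restrictions to $I$.

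**Lemma 1.** *In any family of pairwise disjoint cubes, those that meet $S$ are among the $K$ with the best answers.*

**Proof.** At most $K$ of the cubes meet $S$. Their answers lie in $S$, and the other answers do not. $\square$

Our algorithms use probabilities only to compare answers, so they work for any total order. In particular, they can be run on the patterns on a set $I$, ranked by their best extensions. By Lemma 1, the $K$ best patterns on $I$ include $S|_I$.

## 3. Round complexity of next-best explanations

Write
$$\tau=\frac{\log n\,\log K}{\log Q}. \tag{1}$$

**Theorem 2.** *Fix $\varepsilon>0$. If $n$ is sufficiently large, $(\log n)^3\le K\le2^{n^{1/3}}$ and $Q\ge(nK)^{1+\varepsilon}$, then*
$$R(n,K,Q)=\Theta(\lceil\tau\rceil),$$
*with constants depending only on $\varepsilon$. The upper bound holds for all $2\le K\le2^n$ and is attained by a deterministic algorithm.*

The upper bound is proved in Sections 4 and 5. The lower bound follows from the next theorem, which gives $R(n,K,Q)\ge\lfloor\tau/14\rfloor+1\ge\lceil\tau\rceil/14$.

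**Theorem 3.** *Let $n$ be sufficiently large, $(\log n)^3\le K\le2^{n^{1/3}}$ and $Q\ge nK$. For every randomized algorithm making $R=\lfloor\tau/14\rfloor$ rounds of at most $Q$ calls, there are a network and an evidence set on which it outputs $S$ with probability at most $1/2$.*

We hide one explanation behind layers of better ones, so that a round can uncover only one layer. Arguments of this general form go back to Karp, Upfal and Wigderson [8].

### 3.1. Parameters and universal sets

Let
$$t=\left\lfloor\tfrac13\log K\right\rfloor,\qquad \delta=\tfrac12\,Q^{-6/\log K}.$$
Since $\log(1/\delta)\le7\log Q/\log K$, we have
$$(2\delta)^{t+1}\le Q^{-2},\qquad \delta^R\ge n^{-1/2}. \tag{2}$$

A set $\mathcal U\subseteq\{0,1\}^n$ is *$t$-universal* if every pattern on at most $t$ nodes extends to a member of $\mathcal U$. There is such a set of size at most $M=\lceil2^t\,t\ln(2n)\rceil+1$, because $M$ random vectors fail with probability at most $(2n)^te^{-M/2^t}<1$. Fix one. Since $R\le\log K$ and $\log n\le K^{1/3}$, we have $RM=O(K^{2/3}\log^2K)$. Therefore, for large $n$,
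$$RM+1\le K. \tag{3}$$

### 3.2. A random network

**Construction 4.**

*Input:* $n$, $R$, $\delta$ and $\mathcal U$.

*Output:* A random belief network and an evidence set.

(i) Choose $y\in\{0,1\}^n$ uniformly.

(ii) Let $D_0=[n]$. For $r=1,\dots,R$, form $D_r$ by keeping each member of $D_{r-1}$ independently with probability $\delta$.

(iii) For $r=1,\dots,R$, let $Y_r$ consist of the vectors that agree with $y$ outside $D_r$ and with some member of $\mathcal U$ on $D_r$. Let $Y_{R+1}=\{y\}$.

(iv) Let $\ell(x)$ be the least $r$ with $x\in Y_r$, or $R+2$ if there is none.

(v) Create $n$ uniformly distributed root nodes with a common child $g$. Set $P(g=1\mid x)=2^{-\ell(x)}$ and $\mathcal E=\{g\leftarrow1\}$.

(Thus $P(x,\mathcal E)=2^{-n-\ell(x)}$. By (3), at most $K$ explanations have $\ell(x)\le R+1$, so $y\in S$.)

**Proof of Theorem 3.** By averaging, it suffices to show that a deterministic algorithm succeeds with probability at most $1/2$ on Construction 4. We may assume that it always outputs $K$ explanations.

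Let $H_r$ consist of $D_0,\dots,D_r$ and the values of $y$ outside $D_r$. Define $\ell_r(x)=\ell(x)$ if $\ell(x)\le r$, and $\ell_r(x)=R+2$ otherwise. Then $H_r$ determines $\ell_r$. Consider the *truncated run*, in which round $r$ is answered according to $\ell_r$ instead of $\ell$. Its calls in round $r$ are determined by $H_{r-1}$, and its output is determined by $H_R$.

Call a cube submitted in round $r$ *bad* if it fixes more than $t$ nodes of $D_r$ and all the values it fixes outside $D_r$ agree with $y$. A cube that is not bad has the same answer under $\ell_r$ and $\ell$:

- If it contradicts $y$ outside $D_r$, it misses $Y_r,\dots,Y_{R+1}$, so $\ell_r=\ell$ on the cube.
- Otherwise it fixes at most $t$ nodes of $D_r$, and by universality it meets $Y_r$. Its best member then has level at most $r$ under both functions.

Hence the true run equals the truncated run unless the truncated run submits a bad cube.

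Condition on $H_{r-1}$, take a cube of round $r$ of the truncated run, and scan the nodes of $D_{r-1}$ that it fixes. Independently, each node lies in $D_r$ with probability $\delta$, and lies outside $D_r$ with a value contradicting $y$ with probability $(1-\delta)/2$. The cube is bad only if $t+1$ nodes of the first kind occur before any node of the second kind. By (2), the probability of this is at most
$$\left(\frac{\delta}{\delta+(1-\delta)/2}\right)^{t+1}\le(2\delta)^{t+1}\le Q^{-2}.$$
So a bad cube occurs with probability at most $R/Q\le1/4$.

Given $H_R$, the pattern $y|_{D_R}$ is uniform. The output of the truncated run therefore contains $y$ with probability at most
$$K\,\mathbf E\big[2^{-|D_R|}\big]=K\left(1-\delta^R/2\right)^n\le Ke^{-\sqrt n/2}\le\tfrac14$$
for large $n$. Since $y\in S$, the true run succeeds with probability at most $1/2$. $\square$

## 4. Next-best explanations with few calls

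We first consider budgets close to $nK$. We use the merging scheme of [7], but spread each merge over several rounds to avoid trying all $K^2$ pairs.

**Theorem 5.** *For $2\le K\le2^n$ and every integer $\beta\ge2$, a deterministic algorithm finds $S$ in $\lceil\log n\rceil\lceil\log K/\log\beta\rceil$ rounds of at most $\beta nK$ calls.*

**Proof.** Maintain a partition of $[n]$ into blocks. For each block $I$, maintain a list of at most $K$ distinct patterns that includes $S|_I$. Initially the blocks are single nodes, with both values listed. In each of $\lceil\log n\rceil$ stages, merge the blocks in pairs, in parallel. The final list is $S$.

To merge $I$ and $J$, order the nodes of $J$. Define the *weight* of a cube to be the number of patterns in the list of $J$ that are consistent with it. We keep at most $K$ disjoint cubes that cover $S$, each fixing all of $I$ and a prefix of $J$. We start with the cubes given by the list of $I$.

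In one round, take each kept cube, of weight $w$ say, and split it repeatedly on the next node of $J$. Stop a branch when its weight is at most $w/\beta$ or when $J$ is exhausted. At each depth, fewer than $\beta$ pieces have weight greater than $w/\beta$. There are thus at most $(\beta-1)|J|$ splits and at most $\beta|J|$ final pieces. Discard the pieces of weight zero, call the others, and keep the $K$ best among all the pieces of this merge. By Lemma 1, these still cover $S$. The simultaneous merges make at most $\beta nK$ calls in total.

After $r$ rounds, every kept cube has weight at most $\max(1,K/\beta^r)$. After $\lceil\log K/\log\beta\rceil$ rounds, each is consistent with exactly one listed pattern on $J$, and so determines one pattern on $I\cup J$. These patterns include $S|_{I\cup J}$. $\square$

## 5. Next-best explanations with many calls

**Theorem 6.** *If $n\ge1$, $K\ge2$ and $Q\ge(nK)^{320}$, there is a deterministic algorithm that finds $S$ in at most $3+320\tau$ rounds of at most $Q$ calls.*

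The algorithm combines two operations. The first divides $S$ into groups of explanations that are close in Hamming distance. The second confines most of the disagreement within a group to a small set of nodes. That set and its complement are then treated at the same time: one is a smaller problem, and the other is a much sparser one.

Let $h=\lceil\log(nK)\rceil$, and let $b\ge20$ be a multiple of 4, to be chosen later. We will use the following count. If $0<\theta\le1$ and $|J|\le h/\theta$, then the number of subsets of $J$ of size at most $s$ is at most
$$\theta^{-s}(1+\theta)^{|J|}\le\theta^{-s}e^h. \tag{4}$$

### 5.1. Filtered calls

A *filtered call* on a cube $C$ returns the best member of $S\cap C$, or reports that there is none. An ordinary call does not reveal whether its answer belongs to $S$, but this costs little to overcome.

**Lemma 7.** *Let $A$ be a deterministic algorithm that makes $R$ rounds of at most $q$ filtered calls. There is a deterministic algorithm that makes $R$ rounds of at most $(K+1)q$ ordinary calls and calls every cube that $A$ calls.*

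**Proof.** Cut $A$ off at $q$ calls per round, whatever answers it receives. Let $G_r$ be the set of explanations returned in our first $r$ rounds. A *candidate* after round $r$ is a set consisting of the $a$ best members of $G_r$, for some $0\le a\le K$. For each candidate $Z$, simulate $r$ rounds of $A$, giving it the ordinary answer to a call if that answer lies in $Z$, and "none" otherwise. In round $r+1$, submit the calls that all these simulations request next.

The simulations need only answers that we already have. Indeed, $Z\cap G_{r-1}$ was a candidate after round $r-1$. By induction, its simulation and that of $Z$ receive the same answers in the first $r-1$ rounds. Their calls in round $r$ are therefore the same, and these were submitted.

Finally, $S\cap G_r$ is always a candidate, and its simulation is the true run of $A$. $\square$

Until the end of Section 5.4, calls are filtered unless stated otherwise. A *division* of a cube $C$ is a family of disjoint subcubes of $C$, each meeting $S$, that together cover $S\cap C$.

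### 5.2. Grouping nearby explanations

**Lemma 8.** *Given a cube $C$ and a nonempty set $I\subseteq[n]$, a randomized procedure using two rounds of at most $e^hK^{6b+2}$ calls finds a division $\{C_i\}$ of $C$ and explanations $z_i\in S\cap C_i$. Except with probability $2^{-4h}$, for all $i$, every $y\in S\cap C_i$ differs from $z_i$ on at most $2^{-b}|I|$ nodes of $I$.*

**Proof.** Draw $h2^{3b}$ nodes independently and uniformly from $I$, and let $J$ be the set drawn. Let $k=\lfloor\log K\rfloor$, so that $K<2^{k+1}\le K^2$. In the first round, call every subcube of $C$ obtained by fixing at most $k+1$ nodes of $J$. By (4), the number of calls is at most $2^{(3b+1)(k+1)}e^h\le e^hK^{6b+2}$.

Let $V$ be the set of patterns on $J$ whose restrictions to at most $k+1$ nodes all extend to members of $S\cap C$. The answers determine $V$, and $V$ includes $(S\cap C)|_J$. On any $k+1$ nodes, $V$ shows at most $K<2^{k+1}$ patterns.

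The Sauer–Shelah lemma [13] states that if a family of patterns on $J$ shows all $2^{k+1}$ patterns on no set of $k+1$ nodes, then its size is at most the number of subsets of $J$ of size at most $k$. Hence $|V|\le2^{3bk}e^h$. In the second round, call the subcube of $C$ given by each member of $V$. Those that meet $S$ are the $C_i$, and their answers are the $z_i$.

Two explanations that differ on more than $2^{-b}|I|$ nodes of $I$ agree on $J$ with probability at most $\exp(-h4^b)$. There are at most $K^2\le2^{2h}$ pairs in $S$, and the union bound completes the proof. $\square$

### 5.3. Confining the disagreement

Given a set $I$ and a reference explanation $z$, write $\Delta(x)=\{v\in I:x_v\ne z_v\}$.

**Lemma 9.** *Let $C$ be a cube, $I\subseteq[n]$ a nonempty set, and $z$ an explanation. Let $N\le n$, let $\lambda$ be a multiple of 4 with $20\le\lambda\le\log N$, and put $\delta=2^{-\lambda}$. A randomized procedure using two rounds of at most $e^hn^3K^{12}$ calls finds a division $\{C_i\}$ of $C$ and sets $U_i\subseteq I$ with the following property.*

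*If $|I|\le N$ and $|\Delta(y)|\le\delta N$ for all $y\in S\cap C$, then, except with probability $2^{-4h}$,*
$$|U_i|\le\delta^{1/2}N\quad\text{and}\quad|\Delta(y)\setminus U_i|\le\delta^2N\qquad\text{for all } i \text{ and all } y\in S\cap C_i. \tag{5}$$

The proof uses fingerprints in the manner of Kleitman and Winston [9]. We take them within a random sample of the nodes, and pass from the sample to $I$ by an Occam argument [3].

**Proof.** Put
$$\eta=\delta^{1/4},\qquad p=\delta^{-1/2},\qquad j=\lfloor4\log K/\lambda\rfloor,\qquad m=h\delta^{-3}.$$
Make $m$ independent uniform draws from $I$, and let $J$ be the set drawn. For $T\subseteq J$, let $C[T]=\{x\in C:T\subseteq\Delta(x)\}$.

*First round.* Call $C[T]$ for every $T\subseteq J$ with $|T|\le j+1$. By (4), the number of such sets is at most
$$\delta^{-3(j+1)}e^h\le e^hn^3K^{12}. \tag{6}$$
Let $F\subseteq S\cap C$ be the set of explanations returned, and let $F_T=F\cap C[T]$. If $|T|\le j+1$ and $C[T]$ meets $S$, then $F_T\ne\emptyset$.

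*Fingerprints.* Call $v\in J$ *light for $T$* if $|F_{T\cup\{v\}}|<\eta|F_T|$. No member of $T$ is light for $T$, and no node is light for $T$ when $F_T$ is empty.

The *fingerprint* of $x\in C$ is obtained as follows. Start with $T=\emptyset$. While $\Delta(x)$ contains a node that is light for $T$, add the smallest such node to $T$. Since $\eta^{j+1}K<1$, the set $F_T$ would be empty after $j+1$ additions. So a fingerprint has at most $j+1$ nodes.

The final set $T$ determines the order of the additions, because at each step the node added is the smallest currently light member of that final set. Consequently, the members of $C$ with a given fingerprint $T$ are exactly those that

- differ from $z$ on $T$;
- agree with $z$ on the light nodes smaller than the one added, at each step; and
- agree with $z$ on all nodes that are light for $T$.

They form a cube. These cubes partition $C$, they can be computed from $F$, and their number is bounded by (6).

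*Second round.* Call all these cubes, and let the $C_i$ be those that meet $S$.

*Choice of $U_i$.* Let $T$ be the fingerprint of $C_i$. Then $F_T\ne\emptyset$. Let $H$ be the set of nodes of $J$ that are not light for $T$. Every $y\in C_i$ has $\Delta(y)\cap J\subseteq H$.

If $x_1,\dots,x_p$ are drawn independently and uniformly from $F_T$, a given node of $H$ lies outside $\bigcup_a\Delta(x_a)$ with probability at most
$$(1-\eta)^p\le\exp(-2^{\lambda/4})\le\delta^2/2,$$
where the last step uses $\lambda\ge20$. We can therefore choose $x_1,\dots,x_p\in F_T$ so that, with $U_i=\bigcup_a\Delta(x_a)$, at most $\delta^2m/2$ of the $m$ draws fall in $H\setminus U_i$. It follows that
$$\text{for every } y\in C_i,\text{ at most }\delta^2m/2\text{ draws fall in }\Delta(y)\setminus U_i. \tag{7}$$

*Verification of (5).* Assume the hypotheses. Each $x_a$ lies in $S\cap C$, so $|U_i|\le p\delta N=\delta^{1/2}N$.

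Consider all sets of the form $\Delta(y)\setminus\bigcup_{a=1}^p\Delta(x_a)$ with $y,x_1,\dots,x_p\in S$. This family has at most $K^{p+1}$ members and does not depend on the draws. A member of size greater than $\delta^2N$ receives more than $\delta^2m$ draws in expectation. By the Chernoff bound, it receives at most $\delta^2m/2$ draws with probability at most
$$\exp(-\delta^2m/8)=\exp(-hp^2/8).$$
Since $K\le2^h$ and $p^2/8\ge p+5$, the probability that this happens to any such member is at most $2^{-4h}$. Outside this event, (7) implies the second inequality of (5). $\square$

### 5.4. The recursion

**Construction 10.**

*Input:* A cube $C$ meeting $S$, a set $I\subseteq[n]$, and a real number $1\le N\le n$. The procedure NEAR also receives an explanation $z$ and an integer $\lambda$.

*Output:* A list of patterns on $I$, intended to be $(S\cap C)|_I$.

FIND$(C,I,N)$:

(i) If $I$ is empty, return the empty pattern.

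(ii) Apply Lemma 8 to $C$ and $I$.

(iii) Run NEAR$(C_i,I,N,z_i,b)$ for all $i$ in parallel, and return the union of the lists.

NEAR$(C,I,N,z,\lambda)$:

(iv) If $I$ is empty or $2^\lambda>N$, return $z|_I$.

(v) Apply Lemma 9.

(vi) For all $i$, run both FIND$(C_i,U_i,2^{-\lambda/2}N)$ and NEAR$(C_i,I\setminus U_i,N,z,2\lambda)$. All these invocations run in parallel.

(vii) When all have finished, use one more round. For each $i$, combine every pattern returned on $U_i$ with every pattern returned on $I\setminus U_i$, and call the resulting subcube of $C_i$. Return the combined patterns whose subcubes meet $S$.

(By induction, each invocation returns at most $|S\cap C|$ patterns, whatever the random choices. Hence step (vii) makes at most $K^2$ calls.)

**Proof of Theorem 6.** Run FIND$(\{0,1\}^n,[n],n)$, and use one last round to call each explanation in the returned list.

*Correctness.* Suppose that no exceptional event of Lemma 8 or Lemma 9 occurs. Then every invocation has $|I|\le N$. Moreover, in every invocation of NEAR, all members of $S\cap C$ differ from $z$ on at most $2^{-\lambda}N$ nodes of $I$. If $2^\lambda>N$, they therefore agree with $z$ on $I$, so step (iv) is correct. By induction, every invocation returns $(S\cap C)|_I$, and the last round returns every member of $S$.

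*Rounds.* Let $f(N)$ be the worst-case number of rounds of FIND with parameter $N$. We claim that
$$f(N)\le2+\frac{10\log N}{b}. \tag{8}$$
If $2^b>N$, then $f(N)\le2$. Otherwise, follow the chain of invocations of NEAR with $\lambda=b,2b,4b,\dots$. Each one that passes step (iv) adds three rounds and starts invocations of FIND. Thus
$$f(N)\le2+\max_{a\ge0,\ 2^ab\le\log N}\left\{3(a+1)+f\big(2^{-2^{a-1}b}N\big)\right\}.$$
Each argument of $f$ on the right lies between $\sqrt N$ and $2^{-10}N$. By induction, the expression in braces is at most
$$3a+5-5\cdot2^a+\frac{10\log N}{b}\le\frac{10\log N}{b}.$$
This proves (8). The whole run takes at most $3+10(\log n)/b$ rounds.

*Calls.* Associate with each invocation having $I\ne\emptyset$ the nonempty set $(S\cap C)\times I\subseteq S\times[n]$. The sets of its children are disjoint subsets of its own. Hence any family of such invocations in which none is an ancestor of another has at most $nK$ members.

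An invocation makes no calls while its descendants do, so at most $nK$ invocations make calls in any round. Each makes at most $e^hn^3K^{6b+2}$ calls, and $e^h\le(nK)^3$. A round therefore has at most $n^7K^{6b+6}$ calls.

*Failure probability.* An invocation that applies one of the two lemmas spends two rounds before its children start. By (8), such invocations are nested at most $1+5(\log n)/b\le n$ deep, so there are at most $n^2K$ of them. The run fails with probability at most $n^2K\,2^{-4h}\le1/2$.

*Removing randomness and filtering.* We use Adleman's argument [2]. A run depends only on its random choices and on the ranked list of the members of $S$. There are at most $2^{nK}$ such lists. For a given list, $nK+1$ independent runs all fail with probability at most $2^{-nK-1}$. So there are $nK+1$ fixed settings of the random choices such that, for every list, at least one succeeds.

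Run these in parallel, apply Lemma 7, and output the $K$ best explanations ever returned. The output is $S$. The number of ordinary calls per round is at most
$$(K+1)(nK+1)\,n^7K^{6b+6}\le n^8K^{8b}.$$

Finally, take $b=4\lfloor\log Q/(64\log K)\rfloor$. Since $Q\ge(nK)^{320}$, we have $b\ge20$ and $b\ge\log Q/(32\log K)$. Both $n^8$ and $K^{8b}$ are at most $\sqrt Q$. The algorithm thus makes at most $3+320\tau$ rounds of at most $Q$ calls. $\square$

### 5.5. Intermediate budgets

**Proof of the upper bound in Theorem 2.** We may assume $\varepsilon\le1$ and, by Theorem 6, $Q<(nK)^{320}$. Then $\tau\ge\frac1{640}\log\min(n,K)$. It is enough to find $S$ in $O(\log\min(n,K))$ rounds of at most $(nK)^{1+\varepsilon}$ calls. Let $\gamma=\varepsilon/1000$.

If $K\ge n^\gamma$, apply Theorem 5 with $\beta=\lfloor K^\varepsilon\rfloor$, which is at least $\max(2,K^{\varepsilon/2})$ for large $n$. This takes $O(\log n)=O(\log\min(n,K))$ rounds.

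Suppose $K<n^\gamma$, and let $s=\lceil n^{2\gamma}\rceil$. For large $n$ we have $(sK)^{320}\le n^\varepsilon$. By Theorem 6 with budget $(sK)^{320}$, the $K$ best patterns on any set of at most $s$ nodes can be found in at most $3+\log K$ rounds of at most $n^\varepsilon$ calls.

Maintain a set $W$ of nodes on which the members of $S$ are pairwise distinct, starting with $W=[n]$. While $|W|>s$, do the following.

1. Split $W$ into $\lceil|W|/s\rceil$ blocks of at most $s$ nodes.
2. Find the $K$ best patterns on all blocks in parallel. This uses at most $n^{1+\varepsilon}$ calls per round.
3. In each block, retain at most $K-1$ nodes that distinguish its listed patterns. Such nodes can be chosen greedily, since each choice increases the number of distinct restrictions.
4. Replace $W$ by the set of retained nodes.

Two members of $S$ differ on some block, and both their patterns are listed there, so they still differ on the new $W$. Its size is at most $2K|W|/s\le n^{-\gamma/2}|W|$. Thus $|W|\le s$ after at most $\lceil2/\gamma\rceil$ iterations.

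Now find the $K$ best patterns on $W$ and call each of them. For $y\in S$, the answer to $y|_W$ is a member of $S$ that agrees with $y$ on $W$, so it is $y$. The total number of rounds is $O(\log K)$. $\square$

## 6. Additional results and concluding remarks

### 6.1. Smaller budgets

The condition on $Q$ in Theorem 2 cannot in general be relaxed to $Q\ge(nK)^{1-\varepsilon}$. Take $K=n+2$. Using step (v) of Construction 4, give level 1 to the vectors with at most one 1, level 2 to a single random vector with two 1s, and level 3 to all other vectors.

A cube that fixes at most one node to 1 contains a vector of level 1. The hidden vector therefore affects an answer only if the nodes fixed to 1 are exactly its two nodes. An algorithm making $q$ calls in all succeeds with probability at most $(q+1)/\binom n2$. Hence
$$R(n,n+2,Q)=\Omega(n^2/Q).$$
For this value of $K$, the total number of calls in Theorem 5 with $\beta=2$ is within a factor $O(\log^2n)$ of the minimum for any number of rounds.

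### 6.2. Other ranking problems

The upper bounds use nothing about belief networks beyond the ranking. They apply to any optimization problem over $\{0,1\}^n$ with an exact solver that allows variables to be fixed and breaks ties by one fixed total order. In particular, they apply to partial MAP explanation, in which only $n$ designated binary nodes are explained and the others are summed out.

### 6.3. Concluding remarks

With a MAP solver for modified evidence, next-best explanations need not be discovered in order of rank, and in the range of Theorem 2 the unavoidable number of rounds is determined up to a constant factor.

The lower bound concerns algorithms that see the network only through the solver. It says nothing about methods that inspect the probability tables, and Construction 4 uses a node of in-degree $n$. The deterministic algorithm of Theorem 6 is obtained by a counting argument, and an explicit one would be of interest. We also leave open the exact number of rounds when $Q=O(nK)$, and whether soft evidence allows fewer rounds than hard evidence.

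## References

[1] A.M. Abdelbar, S.M. Hedetniemi, Approximating MAPs for belief networks is NP-hard and other theorems, Artificial Intelligence 102 (1998) 21–38.

[2] L. Adleman, Two theorems on random polynomial time, in: Proceedings 19th IEEE Symposium on Foundations of Computer Science, 1978, pp. 75–83.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth, Occam's razor, Inform. Process. Lett. 24 (1987) 377–380.

[4] D. Eppstein, k-best enumeration, arXiv:1412.5075, 2014.

[5] D. Eppstein, D. Kurz, K-best solutions of MSO problems on tree-decomposable graphs, arXiv:1703.02784, 2017.

[6] K. Golenberg, B. Kimelfeld, Y. Sagiv, Optimizing and parallelizing ranked enumeration, Proc. VLDB Endowment 4 (11) (2011) 1028–1039.

[7] D.Yu. Grigoriev, M. Karpinski, M.F. Singer, Fast parallel algorithms for sparse multivariate polynomial interpolation over finite fields, SIAM J. Comput. 19 (1990) 1059–1063.

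[8] R.M. Karp, E. Upfal, A. Wigderson, The complexity of parallel search, J. Comput. System Sci. 36 (1988) 225–253.

[9] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982) 167–172.

[10] E.L. Lawler, A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem, Management Sci. 18 (1972) 401–405.

[11] K.G. Murty, An algorithm for ranking all the assignments in order of increasing cost, Oper. Res. 16 (1968) 682–687.

[12] M. Prabhu, D. Woodruff, Learning multiple secrets in Mastermind, arXiv:2409.06453, 2024.

[13] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.
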